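# General Bounds on Information and Bayes Risk for n Copies of a Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantum state is drawn from a prior distribution, and a learner may measure $n$ copies of it jointly. For classical observations, the increments of the mutual information equal the Bayes risks of prediction. In the quantum case, almost all of the Holevo information can be inaccessible to measurement. We prove that its increments nevertheless control learning. For every prior with finite Holevo information, the pretty good measurement has expected affinity at least $e^{-\Delta}$ with the true state, where $\Delta$ is the information added by one more copy. Equality holds for uniformly random pure states. We also bound the Holevo information, the accessible information and the Bayes risk through a Laplace transform of the Hellinger distance. For families of finite metric dimension, the growth of both informations is determined by the information dimension of the prior. Finally, in finite dimension, every estimator of the matrix $\sqrt\rho$ in Gaussian noise of variance $32/n$ is matched, at all states simultaneously, by a measurement on $n$ copies. The loss in squared Hellinger risk is a universal factor plus $O(1/n)$, independent of the dimension.

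## 1 Introduction

Suppose that a source prepares copies of an unknown state $\rho_\theta$, where $\theta$ has a prior distribution. When the states commute, this is Bayesian density estimation. The information gained about $\theta$ from one further observation is then exactly the least risk, in relative entropy, with which that observation can be predicted. Because of this identity, an estimate of mutual information is also a statement about learning.

Haussler and Opper [15, 16] bounded the mutual information between Laplace transforms of the Hellinger distance and of the relative entropy. When these distances are comparable, they deduced a growth law $(\dim/2)\ln n$. The same identity underlies the risk bounds of Barron [4] and of Yang and Barron [33], and the analysis of the Gibbs algorithm by Haussler, Kearns and Schapire [14].

For noncommuting states the identity is lost. The Holevo information is an upper bound on the information in any measurement outcome [18], so it is a standard tool for proving that learning is hard. But it can greatly exceed what any measurement extracts, an effect known as locking [7]. There is also no posterior distribution until a measurement has been chosen. A small increment of Holevo information implies that a further copy can be approximately synthesized [9, 21], which does not by itself give a classical description of the state.

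Earlier positive results mostly concern particular families. Logarithmic growth laws are known for the full state space and for smooth parametric families [17, 32]. Tomography of states of bounded rank has been analyzed by representation theory [12, 27], and finite families are treated in [2, 3]. A Gaussian approximation is available locally, in fixed dimension, as $n\to\infty$ [22].

Here we treat arbitrary priors. The key inequality is Theorem 1 in Section 2, which bounds the error of an explicit measurement by the increment of the Holevo information. Theorem 2 carries the bounds of [15] over to the Holevo information, and gives bounds on the accessible information. The examples in Section 3 show that Theorem 1 is sharp, and that the lower bound of [15] is false for the accessible information. In Section 4 we prove the dimension law for both informations, without assuming that the two distances are comparable. In Section 5 we bound the Bayes risk by the derivative of the Laplace transform. This leads to Theorem 5, which converts risk bounds for Gaussian denoising into risk bounds for tomography. All measurements may be joint, and computational cost is not considered.

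## 2 Basic Definitions and Main Results

Let $\{\rho_\theta\}$ be a Borel set of density operators on a separable Hilbert space $\mathcal H$, and let $\Theta$ have prior distribution $\mu$. We identify $\theta$ with $\rho_\theta$. The symbols $\mathbb E_\theta$ and $\mathbb E_{\theta'}$ denote independent integrations against $\mu$. Schatten norms are written $\|\cdot\|_p$, and $S$ is the von Neumann entropy. The relative entropy, affinity and Hellinger distance are

$$D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma),\qquad a(\rho,\sigma)=\operatorname{tr}\sqrt\rho\sqrt\sigma,\qquad h(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2 .$$

Thus $h^2=2-2a$.

Put $\bar\rho_n=\mathbb E_\theta\rho_\theta^{\otimes n}$. The *Holevo information* and its increments are

$$\chi_n=\mathbb E_\theta D(\rho_\theta^{\otimes n}\|\bar\rho_n),\qquad \Delta_n=\chi_n-\chi_{n-1}.$$

The *accessible information* $I_n$ is the supremum of $I(\Theta;X)$ over outcomes $X$ of measurements on $n$ copies. Holevo's theorem [18] says that $I_n\le\chi_n$. An *estimator* is a measurement whose outcome is the description of a state $\hat\rho$. The two Bayes risks for $n$ copies are

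$$e_n=\inf\mathbb E\,h^2(\rho_\Theta,\hat\rho),\qquad r_n=\inf\mathbb E\,D(\rho_\Theta\|\hat\rho).$$

Following [15], define the Laplace transform entropy

$$L(t)=-\mathbb E_\theta\ln\mathbb E_{\theta'}e^{-th^2(\theta,\theta')},\qquad t\ge0 .$$

This function is smooth, nondecreasing and concave.

We use the standard facts that $D$ is additive, lower semicontinuous, jointly convex and nonincreasing under channels. We also use Donald's identity (see [20]): for every state $\tau$,

$$\mathbb E_\theta D(\rho_\theta^{\otimes n}\|\tau)=\chi_n+D(\bar\rho_n\|\tau).\tag{1}$$

If $\chi_1<\infty$, it follows that every $\chi_n$ is finite and that

$$\Delta_{n+1}=\chi_1-D(\bar\rho_{n+1}\|\bar\rho_n\otimes\bar\rho_1).\tag{2}$$

Hence $\Delta_n$ is nonincreasing, and $\Delta_n\le\chi_n/n$.

The *pretty good measurement* [13] has elements $\bar\rho_n^{-1/2}\rho_{\theta'}^{\otimes n}\bar\rho_n^{-1/2}\mu(d\theta')$. To define it in general, let $T:\mathcal H^{\otimes n}\to L^2(\mu;\mathcal H^{\otimes n})$ be given by $(Tx)(\theta)=(\sqrt{\rho_\theta})^{\otimes n}x$. Write its polar decomposition as $T=V\bar\rho_n^{1/2}$. On the support of $\bar\rho_n$, the measurement assigns the operator $V^*1_EV$ to the event $E$. We call its outcome $\Theta'$. For commuting states, $\Theta'$ is a draw from the posterior.

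**Theorem 1** *Suppose $\chi_1<\infty$. For every $n\ge0$, the pretty good measurement on $n$ copies satisfies*

$$\mathbb E\,a(\rho_\Theta,\rho_{\Theta'})\ \ge\ e^{-\Delta_{n+1}}.\tag{3}$$

*Moreover,*

$$\tfrac12e_n\ \le\ \Delta_{n+1}\ \le\ r_n .$$

**Theorem 2** *For every prior, every $n\ge1$ and every $t\ge0$,*

$$L(n/2)\le-\mathbb E_\theta\ln\mathbb E_{\theta'}a(\rho_\theta,\rho_{\theta'})^n\le\chi_n\le-\mathbb E_\theta\ln\mathbb E_{\theta'}e^{-nD(\rho_\theta\|\rho_{\theta'})},\tag{4}$$

$$L(t)-2te_n\le I_n\le\chi_n\le I_n+nr_n.\tag{5}$$

The bound $\Delta_{n+1}\le r_n$ is data processing. The converse (3) appears to be new. For commuting states, (4) is Theorem 1 of [15]. The weaker lower bound with both expectations inside the logarithm is the familiar comparison of cutoff rate and Holevo information (see [19]).

The proofs rest on three lemmas. Call a family *elementary* if it acts on a finite-dimensional space and $\rho_\theta\ge cI$ for some $c>0$ and all $\theta$.

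**Lemma 1** *There are channels $\mathcal E_k$ such that each family $\{\mathcal E_k\rho_\theta\}$ is elementary and $h(\mathcal E_k\rho,\rho)\to0$ for every $\rho$. For these families, $\chi_n$ and $L'(t)$ converge to their original values. The law of $(\Theta,\Theta')$ converges in total variation.*

Proof: Let $P_k$ be finite-rank projections increasing to $I$. Let $\mathcal E_k\rho$ be $(1-1/k)P_k\rho P_k$ plus the multiple of $P_k$ that restores the trace. Then $\mathcal E_k\rho\to\rho$ in trace norm. Convergence in $h$ follows from the inequality $\|\sqrt X-\sqrt Y\|_2^2\le\|X-Y\|_1$ of [28].

Bounded convergence gives the claim for $L'$. Monotonicity, lower semicontinuity and Fatou's lemma give it for $\chi_n$. Finally, since $TV^*=(TT^*)^{1/2}$,

$$P(\Theta\in E,\Theta'\in E')=\|1_E(TT^*)^{1/2}1_{E'}\|_2^2 .$$

The joint density is therefore the squared Hilbert–Schmidt norm of the integral kernel of $(TT^*)^{1/2}$. We have $T_k\to T$ in $\|\cdot\|_2$, so $T_kT_k^*\to TT^*$ in $\|\cdot\|_1$. The square roots converge in $\|\cdot\|_2$, and hence the densities converge in $L^1$. □

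The next lemma plays the role of Lemma 2 of [15], with a second system attached.

**Lemma 2** *Let $\{\sigma_\theta\}$ and $\{\rho_\theta\}$ be elementary. Put $\omega=\mathbb E_\theta\,\sigma_\theta\otimes\rho_\theta$ and $W=\mathbb E_\theta\,\sigma_\theta\otimes\sqrt{\rho_\theta}$. Then*

$$\operatorname{tr}\omega\ln W\ge\tfrac12\mathbb E_\theta S(\rho_\theta)-S(\omega).$$

Proof: Joint convexity holds for positive matrices of any trace. It gives

$$D(\omega\|W)\le\mathbb E_\theta D(\sigma_\theta\otimes\rho_\theta\|\sigma_\theta\otimes\sqrt{\rho_\theta})=-\tfrac12\mathbb E_\theta S(\rho_\theta).\qquad\square$$

We combine this with the Gibbs variational principle and the refined Golden–Thompson inequality [1]. For Hermitian $H,K$ and any state $\omega$, these read

$$\ln\operatorname{tr}e^H\ge\operatorname{tr}\omega H+S(\omega),\qquad \operatorname{tr}e^{2H+2K}\le\operatorname{tr}(e^He^K)^2\le\operatorname{tr}e^{2H}e^{2K}.\tag{6}$$

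By Lemma 1, it suffices to prove (3) for an elementary family. Take $\sigma_\theta=\rho_\theta^{\otimes n}$ in Lemma 2, so that $\omega=\bar\rho_{n+1}$, and put $\sigma=\bar\rho_n\otimes I$. Then

$$\begin{aligned}
\ln\mathbb E\,a(\rho_\Theta,\rho_{\Theta'})
&=\ln\mathbb E_\theta\mathbb E_{\theta'}\operatorname{tr}\big[\sigma_\theta\bar\rho_n^{-1/2}\sigma_{\theta'}\bar\rho_n^{-1/2}\big]\operatorname{tr}\big[\sqrt{\rho_\theta}\sqrt{\rho_{\theta'}}\big]\\
&=\ln\operatorname{tr}(W\sigma^{-1/2})^2\\
&\ge\ln\operatorname{tr}\exp(2\ln W-\ln\sigma)\\
&\ge2\operatorname{tr}\omega\ln W+S(\bar\rho_n)+S(\omega)\\
&\ge\mathbb E_\theta S(\rho_\theta)+S(\bar\rho_n)-S(\bar\rho_{n+1})=-\Delta_{n+1}.
\end{aligned}$$

This proves (3), and with it

$$e_n\le\mathbb E\,h^2(\Theta,\Theta')\le2\Delta_{n+1}.\tag{7}$$

For the lower bounds in (4), Lemma 1 and Fatou's lemma again reduce us to an elementary family. Put $W=\mathbb E_{\theta'}\sqrt{\rho_{\theta'}}$. By (6),

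$$\ln\mathbb E_{\theta'}a(\rho_\theta,\rho_{\theta'})=\ln\operatorname{tr}\sqrt{\rho_\theta}\,W\ge\tfrac12S(\rho_\theta)+\operatorname{tr}\rho_\theta\ln W .$$

By Lemma 2 with $\sigma_\theta=1$, the right side has mean at least $-\chi_1$. Apply this to the states $\rho_\theta^{\otimes n}$, whose affinities are $a^n$, and use $a\le e^{-h^2/2}$.

For the upper bound in (4), fix $\theta$ and a probability measure $\nu\ll\mu$. Compare two systems with a classical label $\theta'$. In the first, the label has law $\nu$ and the state is $\rho_\theta^{\otimes n}$. In the second, the label has law $\mu$ and the state is $\rho_{\theta'}^{\otimes n}$. Discarding the label gives

$$D(\rho_\theta^{\otimes n}\|\bar\rho_n)\le D(\nu\|\mu)+n\int D(\rho_\theta\|\rho_{\theta'})\,\nu(d\theta').$$

Minimizing over $\nu$ and averaging over $\theta$ completes the proof of (4).

For a classical random variable $X$, let $\chi_m(X)$ be the Holevo information of $m$ copies under the posterior given $X$, averaged over $X$.

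**Lemma 3**

1. *$\chi_m\le I(\Theta;X)+\chi_m(X)$.*
2. *$\chi_m(X)\le m\,\mathbb E\,D(\rho_\Theta\|\hat\rho)$ for every state $\hat\rho$ depending only on $X$. Equality holds when $m=1$ and $\hat\rho=\mathbb E[\rho_\Theta|X]$.*
3. *If $\chi_1<\infty$ and $X$ is the outcome of a measurement on $n$ copies, then $\Delta_{n+1}\le\chi_1(X)$.*

Proof: Part (2) is (1) applied to the posterior. With $\tau_X=\mathbb E[\rho_\Theta^{\otimes m}|X]$, the same identity gives

$$\chi_m=\chi_m(X)+\mathbb E\,D(\tau_X\|\bar\rho_m).$$

By monotonicity under $\theta\mapsto\rho_\theta^{\otimes m}$, the last term is at most $I(\Theta;X)$. This is part (1). For part (3), take $m=1$. Measuring the first $n$ of $n+1$ copies shows that the last term is at most $D(\bar\rho_{n+1}\|\bar\rho_n\otimes\bar\rho_1)$. Now use (2). □

Lemma 3 yields both $\Delta_{n+1}\le r_n$ and $\chi_n\le I_n+nr_n$.

It remains to prove the first inequality in (5). Given an estimator, draw $\Theta''$ from the posterior given its outcome. Then $\Theta''$ has law $\mu$. The quantity $\mathbb E h^2(\Theta,\Theta'')$ is twice the mean posterior variance of $\sqrt{\rho_\Theta}$, so it is at most $2\mathbb E h^2(\rho_\Theta,\hat\rho)$. The classical Gibbs principle, applied conditionally on $\Theta$, gives

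$$I_n\ge I(\Theta;\Theta'')\ge L(t)-t\,\mathbb E h^2(\Theta,\Theta'').$$

Theorems 1 and 2 follow. □

## 3 Examples

First let $\rho_\theta$ be a uniformly random pure state in $\mathbb C^d$. Then $\bar\rho_n$ is the normalized projection onto the symmetric subspace, which has dimension $d_n=\binom{n+d-1}{n}$. Hence $\chi_n=\ln d_n$ and $\mathbb E_{\theta'}a^n=1/d_n$. The pair $(\Theta,\Theta')$ has density $d_na^n$, so

$$\mathbb E\,a(\rho_\Theta,\rho_{\Theta'})=\frac{d_n}{d_{n+1}}=\frac{n+1}{n+d}=e^{-\Delta_{n+1}}.$$

Thus (3) is an equality for every $n$ and $d$.

Next consider families that satisfy the hypothesis used in [15]: for some $b\ge1$,

$$D(\rho_\theta\|\rho_{\theta'})\le b\,h^2(\theta,\theta')\quad\text{for all }\theta,\theta'.\tag{B}$$

For instance, suppose that all ratios between eigenvalues of states in the family are at least $z\in(0,1)$. Then (B) holds with $b=(z-\ln z-1)/(1-\sqrt z)^2$. To see this, take two states with eigenpairs $(\lambda_i,v_i)$ and $(\kappa_j,w_j)$. The distributions $\lambda_i|\langle v_i,w_j\rangle|^2$ and $\kappa_j|\langle v_i,w_j\rangle|^2$ of [26] have the same $D$ and $h$ as the states, and Lemma 5 of [15] applies to them.

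**Corollary 1** *Under (B),*

$$\frac{\Delta_{n+1}}{4b}\le e_n\le2\Delta_{n+1},\qquad \Delta_{n+1}\le r_n\le2b\Delta_{n+1},\qquad \chi_n-I_n\le2bn\Delta_{n+1}.$$

Proof: By (4), $\chi_1$ is finite. By (7), $r_n\le b\,\mathbb Eh^2(\Theta,\Theta')\le2b\Delta_{n+1}$. Replacing any estimate by an almost nearest member of the family shows that $r_n\le4be_n$. Now apply Theorem 1 and (5). □

So under (B) the classical identity between risk and information gain survives up to a constant, at every sample size.

This does not mean that the information itself is accessible. Let $d$ be even, let $Z$ be diagonal with entries $\pm1$ and trace zero, and put

$$\rho_U=\frac1d\Big(I+\frac12UZU^*\Big),$$

with $U$ Haar distributed on $SU(d)$. Here (B) holds with $b=3$. As $d\to\infty$, the squared distance between two independent draws tends in probability to $c=1-\sqrt3/2$. Therefore $L(t)\to ct$.

Consider any measurement on $n$ copies, and let $\lambda$ be its outcome distribution on the maximally mixed state. Under $U$, the outcome has $\lambda$-density

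$$\ell_U(x)=\operatorname{tr}\tau_x\big(I+\tfrac12UZU^*\big)^{\otimes n}\ge2^{-n}$$

for certain states $\tau_x$. This is a Lipschitz function of $U$ in $\|\cdot\|_2$, with constant $n(3/2)^{n-1}$. On $SU(d)$, a $1$-Lipschitz function has variance $O(1/d)$ [25]. Bounding relative entropy by the chi-squared divergence, we get

$$I(\Theta;X)\le\int\frac{\operatorname{Var}_U\ell_U(x)}{\mathbb E_U\ell_U(x)}\,\lambda(dx)=O\big(n^2(9/2)^n/d\big).$$

For fixed $n$, therefore, $I_n\to0$ while $\liminf\chi_n\ge cn/2$. No universal bound $I_n\ge c_1L(c_2n)$ with $c_1,c_2>0$ can hold, even under (B). A correction such as the one in (5) is necessary.

## 4 Information, entropy and dimension

Condition (B) fails for any family containing two distinct pure states. We replace it by a bound obtained from purification, a device also used in [29]. Regard $\sqrt{\rho_\theta}$ as a unit vector in the real Hilbert space of Hermitian Hilbert–Schmidt operators. Put

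$$\Lambda_N(x)=x\big(1+\ln(1+N/x)\big),\qquad\Lambda_N(0)=0 .$$

This function increases in $N$ and $x$, and is concave in $x$.

**Lemma 4** *Let $V_0,V_1,\ldots$ be orthogonal subspaces whose closed sum contains every $\sqrt{\rho_\theta}$, with $\dim V_0=1$. For $k\ge1$, suppose that $\dim V_k\le N_k$ and that the projection of $\sqrt{\rho_\Theta}$ onto $V_k$ has mean squared norm at most $\lambda_k$. Then*

$$\chi_n\le\sum_{k\ge1}\Lambda_{N_k}(n\lambda_k).$$

Proof: The vector $\sqrt{\rho_\theta}$ purifies $\rho_\theta$. Hence $\chi_n$ is at most the entropy of the average of the $n$-th tensor powers of these pure states. That average is supported on the symmetric subspace.

Choose an orthonormal basis $u_0,u_1,\ldots$ adapted to the $V_k$. The entropy is at most the Shannon entropy of the occupation numbers $M_0,M_1,\ldots$ in this basis, and $M_0$ is determined by the others. The mean of $M_j$ is $x_j=n\mathbb E\langle u_j,\sqrt{\rho_\Theta}\rangle^2$. The geometric distribution maximizes entropy for a given mean, so $H(M_j)\le\Lambda_1(x_j)$. Sum over $j\ge1$, using concavity within each $V_k$. □

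**Corollary 2** *For every prior on the states of $\mathbb C^d$,*

$$\tfrac12e_n\le\Delta_{n+1}\le r_n\le\Lambda_{d^2}(e_n),\qquad\chi_n-I_n\le\Lambda_{d^2}(2n\Delta_{n+1}).$$

Proof: Condition on the outcome $X=\hat\rho$ of an estimator, and let $V_0$ be the span of $\sqrt{\hat\rho}$. Lemma 4 and concavity give $\chi_m(X)\le\Lambda_{d^2}(m\,\mathbb Eh^2(\rho_\Theta,\hat\rho))$. Use Lemma 3 with $m=1$ and $m=n$, and then Theorem 1. □

In finite dimension, then, dropping (B) costs only a logarithmic factor. We now return to general $\mathcal H$.

**Definition 1** *The family has finite metric dimension if, for some $C$ and $s$, it has a $\delta$-net in $h$ of size at most $(C/\delta)^s$ for every $\delta\le1$. Let $H_\epsilon$ be the infimum of the $\mu$-entropies of countable partitions into sets of diameter at most $\epsilon$. The information dimensions $\overline{\dim}\,\mu$ and $\underline{\dim}\,\mu$ are the upper and lower limits of $H_\epsilon/\ln(1/\epsilon)$ as $\epsilon\to0$.*

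By Lemma 3(5) of [15], when the metric dimension is finite, these limits are unchanged if $H_\epsilon$ is replaced by $L(\epsilon^{-2})$.

**Theorem 3** *If the family has finite metric dimension, then for every prior*

$$\limsup_{n\to\infty}\frac{I_n}{\ln n}=\limsup_{n\to\infty}\frac{\chi_n}{\ln n}=\frac{\overline{\dim}\,\mu}{2},$$

*and the same holds with $\liminf$ and $\underline{\dim}\,\mu$.*

Proof: Put $\epsilon=(n\ln n)^{-1/2}$. Take a partition of diameter at most $\epsilon$ and entropy at most $H_\epsilon+1$, and let $X$ be the cell containing $\Theta$.

Given a cell, let $W_0$ be spanned by the square root of one of its members. Obtain $W_k$ from $W_{k-1}$ by adjoining the square roots of a $2^{-k}\epsilon$-net. Every square root from the cell lies within $2^{1-k}\epsilon$ of $W_{k-1}$. Lemma 4 therefore applies with $V_0=W_0$, $V_k=W_k\ominus W_{k-1}$, $N_k=(C2^k/\epsilon)^s$ and $\lambda_k=4^{1-k}\epsilon^2$. It gives

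$$\chi_n(X)\le\sum_{k\ge1}\frac{4^{1-k}}{\ln n}\,O(k+\ln n)=O(1).$$

By Lemma 3, $\chi_n\le H_\epsilon+O(1)=O(\ln n)$. Theorem 1 now gives $e_n\le2\chi_n/n=O(\ln n/n)$. Taking $t=n/\ln n$ in (5), we obtain

$$L(n/\ln n)-O(1)\le I_n\le\chi_n\le H_{(n\ln n)^{-1/2}}+O(1).$$

Divide by $\ln n$. Since $L$ and $H_\epsilon$ are monotone, passing to these sequences of scales does not change their upper and lower limits. □

For commuting states, this removes the hypothesis (B) from the mutual information law of [15].

Power laws follow too. Suppose that (B) holds and that $L(t)\asymp t^\alpha$ for large $t$, with $0<\alpha<1$. Then (4) gives $\chi_n\asymp n^\alpha$, and Theorem 1 gives $e_n=O(n^{\alpha-1})$. Taking $t$ in (5) to be a small multiple of $n$ gives $I_n\asymp n^\alpha$. Taking it to be a large multiple gives $e_n\asymp n^{\alpha-1}$.

## 5 Bounds on instantaneous risk

Without (B), the increment $\Delta_n$ can be much larger than $e_n$. We now bound $e_n$ by Hellinger distances alone. Put

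$$Z_t(\theta)=\mathbb E_{\theta'}e^{-th^2(\theta,\theta')},\qquad v_t(\theta)=\frac{\mathbb E_{\theta'}h^2(\theta,\theta')e^{-th^2(\theta,\theta')}}{Z_t(\theta)} .$$

Then $L'(t)=\mathbb E_\theta v_t(\theta)$. This is the analogue of the high-temperature learning curve of statistical mechanics [30].

**Theorem 4** *For every prior and every $n\ge1$,*

$$e_n\le1500\,\big(L'(n/32)+1/n\big).$$

*If (B) holds, then also $e_n\ge L'(2bn)/(16b)$.*

We will replace $\Theta$ by a discrete approximation $U$. The copies are not independent given $U$, so we need a version of Theorem 1 that tolerates dependence. Its proof uses the interpolation method of [21, 31], applied to a Hilbert–Schmidt remainder of the kind studied in [6].

**Lemma 5** *Let $\omega_u$ be finitely many positive definite matrices on a system $AB$, with $\sum_u\operatorname{tr}\omega_u=1$. Regard them as a joint state of $AB$ and a classical variable $U$. Put $\sigma_u=\operatorname{tr}_B\omega_u$, let $\rho_u$ be positive definite states on $B$, and set*

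$$\eta^2=\sum_u\big\|\sqrt{\omega_u}-\sqrt{\sigma_u\otimes\rho_u}\big\|_2^2 .$$

*If $U'$ is the outcome of the pretty good measurement for $\{\sigma_u\}$ on $A$, then*

$$\sqrt{\mathbb E\,h^2(\rho_U,\rho_{U'})}\le2\sqrt{I(U;B|A)}+\frac4{\sqrt3}\,\eta .$$

Proof: Write $\omega=\sum\omega_u$ and $\sigma=\sum\sigma_u$. Extend operators on $A$ by the identity on $B$. The function

$$f(z)=\sum_u\operatorname{tr}\big[\omega_u^{1-z}\omega^z\sigma^{-z}\sigma_u^z\big]$$

is entire, and bounded on $0\le\operatorname{Re}z\le1/2$. It satisfies $f(0)=1$ and $f'(0)=-I(U;B|A)$, and $|f|\le1$ on the imaginary axis.

On the line $\operatorname{Re}z=1/2$, every matrix $Y$ satisfies

$$\sum_u\|\omega_u^z\omega^{-z}Y\|_2^2=\sum_u\|\sigma_u^z\sigma^{-z}Y\|_2^2=\sum_u\|Y\sigma^{-z}\sigma_u^z\|_2^2=\|Y\|_2^2.\tag{8}$$

On this line, therefore,

$$\delta(z)^2:=\sum_u\|\omega_u^z-\omega^z\sigma^{-z}\sigma_u^z\|_2^2=2-2\operatorname{Re}f(z).$$

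Apply the Poisson formula for the strip to $1-\operatorname{Re}f$, and drop the nonnegative contribution of the imaginary axis. For $0<x<1/2$,

$$1-\operatorname{Re}f(x)\ge\frac12\int\frac{\sin2\pi x}{\cosh2\pi s+\cos2\pi x}\,\delta(\tfrac12+is)^2\,ds .$$

Divide by $x$ and let $x\to0$. Fatou's lemma gives

$$\int\beta(s)\,\delta(\tfrac12+is)^2\,ds\le I(U;B|A),\qquad\beta(s)=\frac{\pi}{2\cosh^2\pi s}.\tag{9}$$

Here $\beta$ is an even probability density with variance $1/12$.

Fix $z=1/2+is$. For positive numbers, $|\sqrt x-\sqrt y|\le|x^z-y^z|\le|2z|\,|\sqrt x-\sqrt y|$. Expanding in the eigenbases of positive matrices $X$ and $Y$ gives

$$\|\sqrt X-\sqrt Y\|_2\le\|X^z-Y^z\|_2\le|2z|\,\|\sqrt X-\sqrt Y\|_2.\tag{10}$$

Put $N_{uv}=\sigma_u^z\sigma^{-z}\sigma_v^z$, as an operator on $A$. Consider the following five arrays indexed by $(u,v)$, in the norm $(\sum_{u,v}\|\cdot\|_2^2)^{1/2}$:

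$$N_{uv}\otimes\rho_u^z,\qquad\omega_u^z\sigma^{-z}\sigma_v^z,\qquad\omega_u^z\omega^{-z}\omega_v^z,\qquad\sigma_u^z\sigma^{-z}\omega_v^z,\qquad N_{uv}\otimes\rho_v^z .$$

By (8) and (10), the first two are within $|2z|\eta$ of each other, and so are the last two. By (8), the second and third are at distance $\delta(z)$. Taking adjoints shows that the third and fourth are at distance $\delta(\bar z)$. The triangle inequality and (10) give

$$\Big(\sum_{u,v}k_s(u,v)\,h^2(\rho_u,\rho_v)\Big)^{1/2}\le\delta(z)+\delta(\bar z)+2|2z|\eta,\tag{11}$$

where $k_s(u,v)=\|N_{uv}\|_2^2=\operatorname{tr}[\sigma_u\sigma^{-z}\sigma_v\sigma^{-\bar z}]$. Each $k_s$ is a probability distribution, and $k_0$ is the law of $(U,U')$.

The left side of (11) is smallest at $s=0$. To see this, let $\phi_l(u)$ be the coordinates of $\sqrt{\rho_u}$ in a Hermitian orthonormal basis, and put $X_l=\sum_u\phi_l(u)\sigma_u$. In an eigenbasis of $\sigma$, with eigenvalues $q_i$,

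$$\sum_{u,v}k_s(u,v)\,a(\rho_u,\rho_v)=\sum_{l,i,j}\frac{|(X_l)_{ij}|^2}{\sqrt{q_iq_j}}\cos\Big(s\ln\frac{q_i}{q_j}\Big),$$

which is largest at $s=0$.

We may thus replace $k_s$ by $k_0$ in (11). Take $L^2(\beta)$ norms, and use (9) together with $\int|2z|^2\beta(s)\,ds=4/3$. □

The next lemma reduces to the classical tests between Hellinger balls of Le Cam and Birgé [5, 23].

**Lemma 6** *Let $x,x'$ be states on a finite-dimensional space. Let $\tau$ be a mixture of states $\rho^{\otimes k}$ with $h(\rho,x)\le2\epsilon$, and let $\tau'$ be such a mixture for $x'$. Then*

$$a(\tau,\tau')\le\exp\big(-k\,h^2(x,x')/8+8k\epsilon^2\big).$$

Proof: The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is the minimum, over measurements, of the affinity of the two outcome distributions [10]. Also $a\le F\le\sqrt a$, the second inequality by Hölder's.

Measure each copy with the minimizing measurement for $x,x'$. This does not increase Hellinger distances, and the images of $x$ and $x'$ remain at distance at least $h(x,x')/\sqrt2$. Consider the closed Hellinger balls of radius $2\epsilon$ about these images. They are convex, and the affinity between a member of one and a member of the other is at most

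$$\alpha=\exp\Big(-\tfrac12\big(h(x,x')/\sqrt2-4\epsilon\big)_+^2\Big).$$

Under either mixture, the conditional law of each outcome given the preceding ones lies in the corresponding ball. By induction, the two laws of the $k$ outcomes have affinity at most $\alpha^k$. Hence $a(\tau,\tau')\le\alpha^k$. Finish with $(p-q)_+^2\ge p^2/2-q^2$, valid for $p,q\ge0$. □

We now prove the upper bound in Theorem 4. Any estimator can be preceded by one of the channels of Lemma 1, so we may assume that the family is elementary. Put

$$k=\lceil n/2\rceil,\qquad t=k/16,\qquad\epsilon_j=2^j/\sqrt k\quad(j\ge0).$$

*Construction of $U$.* Let $J(\theta)$ be the least $j$ with $\epsilon_j^2\ge2v_t(\theta)$. It takes finitely many values, and

$$R^2:=\mathbb E\,\epsilon_J^2\le1/k+8L'(t).\tag{12}$$

By Markov's inequality, the closed ball of radius $\epsilon_{J(\theta)}$ about $\theta$ has prior mass at least $Z_t(\theta)/2$.

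In each set $\{J=j\}$, choose a maximal collection of points $x_u$ whose pairwise distances exceed $2\epsilon_j$. Call these the indices of level $j$. There are finitely many of them. Their balls of radius $\epsilon_j$ are disjoint, so

$$\sum_{u\text{ of level }j}Z_t(x_u)\le2.\tag{13}$$

Partition $\{J=j\}$ into Borel cells $C_u$, each within $2\epsilon_j$ of its point $x_u$, and discard the null cells. Let $U$ be the index of the cell containing $\Theta$, and write $\rho_u=\rho_{x_u}$. Then

$$\mathbb E\,h^2(\rho_\Theta,\rho_U)\le4R^2.\tag{14}$$

*The entropy of $U$ given $k$ copies.* Write $B^m=B_1\cdots B_m$ for the first $m$ copies. Put $p_u=\mu(C_u)$, $w_j=P(J=j)$ and $\tau_u=\mathbb E[\rho_\Theta^{\otimes k}|U=u]$.

If $u$ and $v$ have level $j$ and $\theta\in C_v$, then $h^2(x_u,x_v)\ge h^2(x_u,\theta)/2-4\epsilon_j^2$. Lemma 6 therefore gives

$$\sum_{v\text{ of level }j}p_v\,a(\tau_u,\tau_v)\le e^{9k\epsilon_j^2}Z_t(x_u).$$

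Apply the second inequality in (4) to one copy of the ensemble $\{\tau_u\}$ of level $j$, with prior $p_u/w_j$. Using Jensen's inequality and (13), we get

$$\begin{aligned}
H(U|B^k,J=j)&\le\sum_{u\text{ of level }j}\frac{p_u}{w_j}\ln\frac{e^{9k\epsilon_j^2}Z_t(x_u)}{p_u}\\
&\le9k\epsilon_j^2+\ln\frac2{w_j}.
\end{aligned}$$

Now $kR^2=\mathbb E4^J\ge1$, and $H(J)\le\mathbb E(J+1)\ln2\le kR^2\ln2$. Hence

$$H(U|B^k)\le9kR^2+\ln2+2H(J)\le12kR^2 .$$

*The measurement.* Since $U$ is classical, its conditional entropies are nonnegative. The chain rule gives

$$\sum_{m=k}^{2k-1}I(U;B_{m+1}|B^m)\le H(U|B^k)\le12kR^2 .$$

So some $m\le2k-1\le n$ satisfies $I(U;B_{m+1}|B^m)\le12R^2$.

Apply Lemma 5 with $A=B^m$, $B=B_{m+1}$ and $\omega_u=\int_{C_u}\rho_\theta^{\otimes(m+1)}d\mu$. The function $\operatorname{tr}\sqrt X\sqrt Y$ is jointly concave [24], so (14) gives $\eta\le2R$. The estimator $\rho_{U'}$ then shows that

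$$\sqrt{e_n}\le\big(2+2\sqrt{12}+8/\sqrt3\big)R .$$

Thus $e_n\le184R^2$, and (12) gives the upper bound.

For the lower bound, assume (B) and put $m=\lceil4bn\rceil$. By (4) and concavity,

$$4bn\Delta_{n+1}\ge\chi_m-\chi_n\ge L(2bn)-L(bn)\ge bnL'(2bn).$$

Corollary 1 completes the proof of Theorem 4. □

Since Theorems 1 and 4 hold for all priors, they can be turned into statements about individual states.

**Theorem 5** *Let $\mathcal H=\mathbb C^d$ and $n\ge1$.*

1. *For every state $\Omega$ on $\mathcal H^{\otimes(n+1)}$, there is an estimator on $n$ copies such that, for all states $\rho$,*
$$\mathbb E_\rho\,h^2(\rho,\hat\rho)\le\frac{2}{n+1}\,D(\rho^{\otimes(n+1)}\|\Omega).$$

2. *Let $G$ be a standard Gaussian vector in the Hilbert–Schmidt space of Hermitian $d\times d$ matrices. For every measurable map $\psi$ from this space to itself, there is an estimator on $n$ copies such that, for all states $\rho$,*
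$$\mathbb E_\rho\,h^2(\rho,\hat\rho)\le C\Big(\mathbb E\,\big\|\psi\big(\sqrt\rho+\sqrt{32/n}\,G\big)-\sqrt\rho\,\big\|_2^2+\frac1n\Big).$$
*The constant $C$ is universal, and $C=10500$ suffices.*

Proof: In either part, call the right side $\mathcal R(\rho)$. We first show that $e_n\le\mathbb E_\theta\mathcal R(\rho_\theta)$ for every finitely supported prior. In part (1), this follows from $e_n\le2\chi_{n+1}/(n+1)$ and identity (1).

For part (2), consider the classical observation $\sqrt{\rho_\Theta}+G/\sqrt t$. Let $i(t)$ be its mutual information with $\Theta$. Let $M(t)$ be the least mean squared error with which it estimates $\sqrt{\rho_\Theta}$. The affinities in this model are $e^{-th^2/8}$ and the relative entropies are $th^2/2$. Theorem 1 of [15] thus reads

$$L(t/8)\le i(t)\le L(t/2).$$

Moreover $i'=M/2$, and $M$ is nonincreasing [11]. Consequently

$$\frac t2L'(t)\le L(t)-L(t/2)\le i(8t)-i(t)\le\frac{7t}2M(t).$$

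The average risk of $\psi$ is at least $M(n/32)$, so Theorem 4 proves the claim.

The estimators are the positive operator valued measures on the compact set of states. They form a convex, weak-* compact set, on which the risk at each $\rho$ is affine and continuous. Take finitely many states at which $\mathcal R$ is finite. By the minimax theorem and the claim, some estimator meets the required bounds at all of them. By the finite intersection property, some estimator meets them at every state. □

Part (1) is the quantum form of Barron's principle [4] that a universal code yields an estimator whose risk is bounded by its redundancy per symbol.

Part (2) compares entire risk functions, so it preserves adaptation and oracle inequalities. For example, fix any Hermitian orthonormal basis $\{u_j\}$, with $d\ge2$. In noise of variance $\epsilon^2$, soft thresholding of $N$ coordinates $y_j$ has risk at most $(2\ln N+1)(\epsilon^2+\sum_j\min(y_j^2,\epsilon^2))$ [8]. Hence a single measurement achieves, at every state,

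$$\mathbb E_\rho\,h^2(\rho,\hat\rho)\le C'\ln d\,\Big(\frac1n+\sum_j\min\Big\{(\operatorname{tr}u_j\sqrt\rho)^2,\frac1n\Big\}\Big),$$

with $C'$ universal.

## 6 Conclusion

The increments of the Holevo information give an upper bound on the Hellinger risk of learning a quantum state, as well as a lower bound on the relative entropy risk. Under (B) they determine both risks up to constants, and in finite dimension they do so up to a logarithm. With no condition on the family, the Hellinger risk is bounded by a derivative of the Laplace transform entropy, up to constants and a term of order $1/n$.

Several questions remain. The measurements of Theorem 5 come from a minimax argument, and explicit ones would be useful. We have not determined whether the term $1/n$ in Theorem 4 can be removed. Finally, our bounds on the locked information involve $b$ or the dimension. We do not know whether $\chi_n-I_n\le n\Delta_n$ holds for every prior with finite Holevo information.
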